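# A Memory–Sample Tradeoff for Simulation-Based Optimization over Parametrized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much memory is needed to optimize the average reward of a Markov Decision Process within a given set of policies. We construct a family of processes with $N$ states, two actions, and $O(\log N)$ policy parameters. For accuracy $\varepsilon\le N^{-2}$ and a memory of $s\ge C\log(1/\varepsilon)$ bits, the number of simulated transitions needed on this family is $(N+N^2/\sqrt s)/\varepsilon^2$, up to powers of $\log(1/\varepsilon)$. The lower bound covers all algorithms that return a policy from the given set, even if they choose adaptively which transitions to simulate. The upper bound uses a single sample path. It follows that, at this accuracy, algorithms with $N^{2-\beta}$ bits, $\beta>0$, are polynomially slower in the worst case than an algorithm that stores a model.

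## 1 Introduction

A simple controller is often designed by fixing a parametrized set of policies and tuning the parameters by simulation. For a process with $N$ states, two actions, and $K$ parameters, the available methods can be sorted by what they store.

(a) *An actor.* The on-line method of Marbach and Tsitsiklis [MT01] stores $2K+1$ numbers, however large $N$ is.

(b) *An actor and a critic.* These methods also store a value function [KT03], which takes $O(N)$ numbers with a lookup table.

(c) *A model.* Estimates of all transition probabilities take $O(N^2)$ numbers.

It is proved in [MT01] that the first method drives the gradient of the average reward to zero. That paper leaves the speed of convergence open, and suggests a critic as a route to better performance. We ask how fast *any* method with the memory of (a) or (b) can be.

When all policies are allowed, storing a model gives essentially no advantage in the worst case. Following [SLW06, JABJ18], an algorithm is called *model-free* if it uses $o(N^2)$ space. Algorithms that store about $N$ numbers attain the optimal sample complexity up to logarithmic factors, both with a simulator [KS98, SWW18] and in episodic interaction [ZZJ20].

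We show that this fails when optimization takes place within a restricted set of policies, as in [MT01]. Our example satisfies the assumptions of that paper. Its regenerative cycles have length $O(\log N)$, and its average reward is a log-concave function of the parameters. Nevertheless, the best sample complexities with memories of types (a), (b), and (c) are $N^2/\varepsilon^2$, $N^{3/2}/\varepsilon^2$, and $N/\varepsilon^2$, up to logarithmic factors.

The earlier separations between model-based and model-free methods that we know of have a different meaning. In [SJK19], a model-free method sees the state only through a given class of value functions. In [TR19], particular algorithms are compared. The sample complexity of search in a policy set is studied in [KMN99, JLR23], and recent lower bounds for policy gradient methods appear in [CPR26, PPM26]. None of these restricts memory. We are not aware of an earlier polynomial separation in worst-case sample complexity for tabular policy search under the definition by space.

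There are many memory lower bounds for statistical inference; see [Sha14, Raz16, DS18] and the survey [BOS23]. The closest are [Sha14, DS18], where a weak signal is hidden among many candidates. In those works, as in the random-query bounds of [Din24], the algorithm does not choose its data. This matters here. If a signal is hidden in one row of a transition matrix, an algorithm can inspect the rows one at a time, using about $N$ numbers. We prevent this by spreading the signal over two rows and covering it with a continuous random mask. The main work is then to handle algorithms that revisit rows in an arbitrary, data-dependent pattern.

Several ingredients are adapted from earlier work. Lemma 3 is a sequential form of the bounds on the Fisher information of a short message in [BHO20]; see [WWD26] for a recent use of Fisher information in streaming. Lemma 4 uses the Hellinger process [JS03, Jay09], and plays the role of the cut-and-paste argument of [BJKS04]. Lemma 5 is in the spirit of [BGM16]. The tiles in our upper bound are a standard device in input/output complexity [HK81].

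Our contributions are the following.

1. For $\varepsilon\le N^{-2}$, we prove a lower bound of order $N^2/(\sqrt s\,\varepsilon^2\log^3N)$ for every $s$-bit algorithm that must return a policy from the given set.

2. For $s\ge C\log(1/\varepsilon)$, we give a single-sample-path algorithm that matches the lower bound on the same family, up to logarithmic factors.

3. We deduce a worst-case separation, at the same accuracy, over all $N$-state processes with short cycles.

Section 2 defines the algorithms under consideration and gives a model-based benchmark. Section 3 contains the example, the main result, and a heuristic argument. Section 4 draws the consequences, and Section 5 concludes. The lower bound is proved in the appendix.

## 2 Optimization with a Bounded Memory

We consider Markov Decision Processes with $N$ states, actions $0$ and $1$, and known one-stage rewards in $[-1,1]$. A set of stationary policies is given, and the transition probabilities are unknown.

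**Assumption 1** *There is a state $i^*$ such that, from any state and under any actions, the next visit to $i^*$ occurs within $H$ transitions.*

An *$s$-bit algorithm* holds a string in $\{0,1\}^s$ and runs for a fixed number of steps. At each step it selects a state and an action, observes an independent sample of the next state, and updates the string. Its output is computed from the final string.

The selection, update, and output rules are arbitrary. They may depend on the time, on the policy set, and on an unlimited supply of random bits. An algorithm that follows a single sample path is a special case, with the current state counted as part of its memory.

We write $C$ for absolute constants, which may change from line to line, and $A\lesssim B$ for $A\le CB$.

### 2.1 A Model-Based Algorithm

The following bound is standard (cf. [KS98]). We include it as a benchmark.

**Proposition 1** *Let Assumption 1 hold, let $\Pi$ be a finite set of policies, and let $0<\Delta\le1$. Put $n_0=\lceil32H^2\Delta^{-2}\ln(12N|\Pi|)\rceil$. There is an algorithm with $O(N^2\log n_0)$ bits that uses $2Nn_0$ transitions and, with probability at least $2/3$, returns a policy in $\Pi$ whose average reward is within $\Delta$ of the best in $\Pi$.*

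**Proof:** Sample every state-action pair $n_0$ times, and return the best policy in $\Pi$ for the empirical model. That model also satisfies Assumption 1.

Fix a policy with transition matrix $P$, average reward $\lambda$, and differential reward $v$, normalized by $v_{i^*}=0$. Then $|v_i|\le2H$. Let hats denote empirical quantities, and let $\hat\pi$ be the steady-state distribution of $\hat P$. Multiplying the Poisson equation by $\hat\pi^T$ gives
$$\hat\lambda-\lambda=\hat\pi^T(\hat P-P)v.$$
By Hoeffding's inequality, the empirical mean of $v$ after a given state-action pair errs by more than $\Delta/2$ with probability at most $2\exp(-n_0\Delta^2/32H^2)$. A union bound over pairs and policies completes the proof. $\square$

## 3 A Family of Processes

### 3.1 The Construction

Fix a positive integer $k$, and let
$$D=2^k,\qquad K=2k,\qquad N=12D-4,\qquad 0<\varepsilon\le N^{-2}.$$
A *word* is a pair $c=(a,b)$ with $a,b\in\{0,1\}^k$. For $x=(x_0,\ldots,x_k)\in\{0,1\}^{k+1}$, define
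$$\chi_b(x)=(-1)^{x_0+b_1x_1+\cdots+b_kx_k}.$$
Under the uniform distribution, these $D$ functions are orthonormal and have mean zero.

Let $X$ and $Y$ be $D\times D$ matrices indexed by words, with entries in $[0,D]$. They define $2D$ distributions of $x$, which we call *sources*:
$$\text{row }a:\quad \frac{1+2\varepsilon\sum_bX_{ab}\chi_b(x)}{2D},\qquad\quad \text{column }b:\quad\frac{1+2\varepsilon\sum_aY_{ab}\chi_a(x)}{2D}.\tag{1}$$
Since $N\ge8D$, the numerators lie in $[1/2,3/2]$. This remains true for entries in $[-1,D+1]$.

From $i^*$, the process enters one of two branches, with equal probabilities. The *row branch* has three parts.

1. The first $k$ actions $a_1,\ldots,a_k$ lead down a binary tree to the leaf $a$.

2. From the leaf, the process moves to a state $x$ drawn from row $a$.

3. The next $k$ actions $b_1,\ldots,b_k$ evaluate $\chi_b(x)$. After $t$ of them, the state consists of $(x_{t+1},\ldots,x_k)$ and the parity of $x_0+b_1x_1+\cdots+b_tx_t$. The last state has reward $\chi_b(x)$.

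The *column branch* has its own states. It first reads $b$, then draws $x$ from column $b$, then reads $a$, and gives reward $-\chi_a(x)$.

Each branch returns to $i^*$ either directly or through one common idle state, with equal probabilities. All other rewards are zero, and actions not mentioned have no effect. Each branch has $3(2D-1)$ states, so there are $N$ states in all. A cycle has length $K+3$ or $K+4$, with mean $\tau=K+7/2$.

For $\theta\in\mathbb R^K$, the policy sets the $j$th bit of the word to $1$ with probability $1/(1+e^{-\theta_j})$, at whichever state that bit is requested. Let $\mu_\theta(c)$ be the probability that it plays the word $c$ in a cycle.

The cycles are bounded and aperiodic, and the logistic policy has bounded derivatives and likelihood ratio terms. Thus all assumptions of [MT01] on the process and the policy hold.

Let $e_c$ be the matrix with a one in position $c$ and zeros elsewhere. The family $\mathcal M(k,\varepsilon)$ consists of the processes for which
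$$X-Y=e_{c^*}\quad\text{for some word }c^*.$$

**Lemma 1** *For every process in $\mathcal M(k,\varepsilon)$, the average reward is*
$$\lambda(\theta)=\frac\varepsilon\tau\,\mu_\theta(c^*).$$
*The signs of the components of $\theta$ determine $c^*$ if either $\lambda(\theta)>\sup\lambda-\varepsilon/(2\tau)$ or $\|\nabla\lambda(\theta)\|_\infty<\lambda(\theta)/2$.*

**Proof:** By orthonormality, the word $c$ earns an expected reward of $2\varepsilon X_c$ in the row branch and $-2\varepsilon Y_c$ in the column branch. This gives the formula.

Let $p_j$ be the probability that the $j$th bit agrees with $c^*$. Then $\mu_\theta(c^*)=\prod_jp_j$ and $|\partial\lambda/\partial\theta_j|=(1-p_j)\lambda$. Either condition forces $p_j>1/2$ for all $j$. $\square$

The function $\lambda$ is log-concave, and the signs of its exact gradient at any point reveal $c^*$. The difficulty of the problem therefore does not come from local maxima.

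If $c^*$ is known, the choice $\theta_j=\pm\ln(2K)$ meets both conditions of Lemma 1. Each of the two goals is thus equivalent to finding $c^*$. We say that an algorithm *solves* $\mathcal M(k,\varepsilon)$ if it outputs $c^*$ with probability at least $2/3$ on every member.

### 3.2 An Algorithm that Works on Tiles

**Proposition 2** *If $s\ge C\log(1/\varepsilon)$, there is an $s$-bit algorithm that solves $\mathcal M(k,\varepsilon)$ from a single sample path of length at most*
$$\frac{CK^2}{\varepsilon^2}\left(N+N^2\sqrt{\frac{\log(1/\varepsilon)}s}\right).$$

**Proof:** Let $\ell\le D$ be a power of two, and let $n_0=\lceil16\varepsilon^{-2}\ln(6D^2)\rceil$. Divide the words into $\ell\times\ell$ tiles. Treat the tiles in turn, with one counter for each word of the current tile.

For each $j=1,\ldots,\ell$, run $n_0$ cycles. In each one, steer to the $j$th row or the $j$th column of the tile, according to the branch. On observing $x$ from row $a$, add $\chi_b(x)$ to each counter $(a,b)$. On observing $x$ from column $b$, subtract $\chi_a(x)$ from each counter $(a,b)$.

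A counter is a sum of at most $2n_0$ independent terms in $[-1,1]$. Its mean is $n_0\varepsilon$ for $c^*$ and zero for every other word. It deviates from its mean by $n_0\varepsilon/2$ or more with probability at most $2e^{-n_0\varepsilon^2/16}$. With probability at least $2/3$, therefore, $c^*$ is the only word whose counter exceeds $n_0\varepsilon/2$.

The method uses $n_0D^2/\ell$ cycles and $O(\ell^2\log(1/\varepsilon))$ bits. Take the largest $\ell$ that fits in memory. $\square$

Our main result is that no algorithm does substantially better. It is proved in Appendix A.

**Proposition 3** *There are absolute constants $C$ and $k_0$ with the following property. Let $k\ge k_0$, $0<\varepsilon\le N^{-2}$, and $s\ge1$. Every $s$-bit algorithm that solves $\mathcal M(k,\varepsilon)$ uses at least*
$$\frac1{C\varepsilon^2}\max\left\{N,\ \frac{N^2}{K^3\sqrt s}\right\}$$
*transitions.*

### 3.3 A Heuristic Argument

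This subsection explains the exponent and is not used in the proof.

Call $1/\varepsilon^2$ samples from one source a *reading*. A reading measures all $D$ entries of a row of $X$, or of a column of $Y$, with errors of order one. If $Y$ is random and widely spread, neither matrix says much about $c^*$ by itself. To test the word $(a,b)$, the algorithm has to compare row $a$ with column $b$.

Divide time into intervals of $m$ readings. Within one interval, at most $m^2$ words can be tested directly. About $s$ further entries can be carried across its boundary. Each reading therefore accounts for about $m+s/m$ words. Taking $m=\sqrt s$ suggests that $D^2/\sqrt s$ readings are needed.

This count overlooks two strategies. An algorithm may interleave all sources, so that every row meets every column in every interval. It may also read a source $R$ times. It can then store the sum of $R$ entries in one number, and still detect a unit change in any of them. Lemma 5 deals with the first strategy. Lemma 6 deals with the second, by inspecting the memory less often after a source has been used heavily.

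## 4 Consequences for Model-Free Methods

Suppose that numbers are stored with a polylogarithmic number of bits, and that $\varepsilon\le N^{-2}$ is an inverse polynomial in $N$. Up to logarithmic factors, Propositions 2 and 3 give the following optimal sample complexities on $\mathcal M(k,\varepsilon)$.

| What is stored | Numbers | Transitions |
|---|---|---|
| An actor, as in [MT01] | $O(K)$ | $N^2/\varepsilon^2$ |
| An actor and a lookup-table critic | $O(N)$ | $N^{3/2}/\varepsilon^2$ |
| A model | $O(N^2)$ | $N/\varepsilon^2$ |

There are $2^K=\Theta(N^2)$ words. With the memory of the method of [MT01], therefore, no algorithm substantially improves on simulating every word separately. This covers every choice of stepsizes, baselines, or forgetting factors. The second line also covers replay buffers and sparse models of comparable size.

The separation does not depend on giving the model-based method any knowledge of the family.

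**Proposition 4** *Let $k\ge k_0$ and $0<\Delta\le N^{-2}/(2K+7)$. Consider all $N$-state, two-action processes that satisfy Assumption 1 with $H=K+4$, and all policy sets $\Pi$ with $|\Pi|\le N^2$. The task is to return, with probability at least $2/3$, a policy in $\Pi$ within $\Delta$ of the best in $\Pi$.*

*(a) A model-based algorithm does this with $O(N\log^3N/\Delta^2)$ transitions.*

*(b) Every $s$-bit algorithm needs $\Omega\big(N^2/(\sqrt s\,\Delta^2\log^5N)\big)$ transitions in the worst case.*

**Proof:** Part (a) is Proposition 1. For part (b), let $\varepsilon=2\tau\Delta$, and let $\Pi$ consist of the $D^2$ policies that play a fixed word. On $\mathcal M(k,\varepsilon)$, only $c^*$ is within $\Delta$ of the best. Now apply Proposition 3. $\square$

For $s\le N^{2-\beta}$, the ratio of the two bounds is at least of order $N^{\beta/2}/\log^8N$.

## 5 Conclusions

We have determined, up to logarithmic factors, the tradeoff between memory and simulation effort for one family of parametrized decision processes. It shows that optimization within a policy set can require nearly the memory of a full model in order to run at the model-based rate.

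The result has three restrictions.

1. The output must belong to the given policy set. In our example, a policy that may react to $x$ earns much more.

2. The goal is near-optimality, or a gradient that is small relative to $\lambda$. We do not bound the time needed to make the gradient small in absolute terms.

3. The accuracy must be high. Some such condition is necessary, because for larger $\varepsilon$ all samples used in Proposition 1 fit into $s$ bits. We have not optimized the condition $\varepsilon\le N^{-2}$.

We also leave open whether other families give a larger bound in Proposition 4(b).

## A Proof of Proposition 3

Only the transitions out of the leaves are unknown. An algorithm can simulate all others with its own random bits, and discard a sample from some source instead. We will bound the probability of success averaged over a distribution of processes, so we may also fix the random bits.

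Thus, at step $j$, the algorithm selects a source $v_j$ as a function of $j$ and its memory, and observes a sample $x^{(j)}$. Let $\mathcal F_j$ be the history of the first $j$ samples, and let $\hat c$ be the output.

For $Z\in[0,D]^{D\times D}$, let $Q_Z$ be the law of the run when $X=Y=Z$. Let $P_{Z,c}$ be its law when $X=Z+e_c$ and $Y=Z$. Every sequence of samples has positive probability under each law in this appendix. We write $\mathrm{TV}$ for total variation distance and $\operatorname{avg}_c$ for the average over all $D^2$ words.

We first prove the bound of order $N/\varepsilon^2$. Each sample from row $a$ contributes $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$ to the relative entropy of $Q_0$ with respect to $P_{0,(a,b)}$. Other samples contribute nothing. For a run of $T$ steps, Pinsker's inequality gives
$$\operatorname{avg}_cP_{0,c}(\hat c=c)\le D^{-2}+\sqrt{2\varepsilon^2T/D}.$$
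Hence success requires $T\ge N/(C\varepsilon^2)$, whatever the memory.

### A.1 Cells, Bursts, and Cuts

Let $n$ be a power of two, and put
$$m=\lceil\sqrt s\rceil,\qquad q=\left\lfloor\frac1{640k\varepsilon^2}\right\rfloor,\qquad\delta=\frac{nsk^2}{D^2},\qquad J=1+\log_2n.$$
We assume that $\delta\le1$. Then $n\le D^2$, $s\le D^2$, and $J\le3k$. Since $\varepsilon\le N^{-2}$, we also have $q\ge D^3$.

We consider an algorithm that runs for $nmq$ steps, and show that it fails if $\delta$ is small and $D$ is large. Divide the run into $n$ *cells* of $mq$ steps each. Time $t$ means the end of cell $t$. Let $\omega(t)$ be the largest power of two that divides $t$, so that
$$\sum_{t=1}^n\omega(t)\le nJ.\tag{2}$$

We keep the following record for each source $v$. Initially, no burst is open. At time $t$, let $h$ be the number of samples from $v$ in cell $t$, divided by $q$ and rounded down.

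1. If $v$ has no open burst and $h\ge1$, open a *burst* with start $t-1$ and count zero.

2. If $v$ now has an open burst, add $h$ to its count and call $v$ *listed* at $t$. Close the burst if its count is at most $\omega(t)$.

Time $t$ is a *cut* for $v$ if no burst of $v$ remains open after these operations. Time $0$ is a cut for every source. In each cell, the numbers $h$ sum to at most $m$ over all sources.

**Lemma 2**

*(a) At most $4mJ$ sources are listed at any time.*

*(b) Between consecutive cuts $t'<t$, a source supplies at most $3q\omega(t)$ samples.*

*(c) Time $n$ is a cut for all but at most $m$ sources.*

*(d) Let $t'<n$ be a cut for $v$. Whether it is the last cut is decided by the time $v$ has supplied $3qn$ further samples, or the run has ended.*

**Proof:** We first claim that a burst listed at $t$, of age $r=t-t'$, has count at least $r/2$. This is clear for $r=1$. For $r\ge2$, one of the times $t'+1,\ldots,t-1$ is divisible by a power of two that is at least $r/2$. The burst was not closed at that time, which proves the claim.

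(a) A burst with age in $[2^i,2^{i+1})$ has collected a count of at least $2^{i-1}$ within the last $2^{i+1}$ cells. There are at most $4m$ such bursts, and there are $J$ possible values of $i$.

(b) If the source is not listed at $t$, then $t'=t-1$ and it supplies fewer than $q$ samples. Otherwise, the count is at most $\omega(t)$ and the age is at most $2\omega(t)$. The number of samples is at most $q$ times their sum.

(c) A burst that remains open at time $n$ has count greater than $\omega(n)=n$, and all counts together are at most $mn$.

(d) If $3qn$ samples arrive before any further cut, the count exceeds $n$, and the burst can never close. $\square$

Let $W_t$ consist of the memory at time $t$ and the listed sources, with their starts and counts. Then $W_0,\ldots,W_n$ is a Markov chain. For each source, $W_t$ determines whether $t$ is a cut, and also the last cut before $t$.

By Lemma 2(a), $W_t$ takes at most $2^s(1+2Dmn^2)^{4mJ}$ values. This is at most $e^\sigma$, where
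$$\sigma=C_0sk^2$$
and $C_0\ge1$ is an absolute constant. Note that $D\sigma\le C_0D^3\le C_0q$.

### A.2 The Influence of the Samples on One Record

Fix $Z$ and work under $Q_Z$. We state the definitions for rows; those for columns are symmetric. Let $f_a$ be the numerator of row $a$ in Eq. (1). For $c=(a,b)$, put
$$\xi_{jc}=\mathbf 1\{v_j=\text{row }a\}\,\frac{\chi_b(x^{(j)})}{f_a(x^{(j)})}.$$
Then $|\xi_{jc}|\le2$ and $E[\xi_{jc}\mid\mathcal F_{j-1}]=0$. The derivative of the log-likelihood of sample $j$ with respect to $X_c$ is $2\varepsilon\xi_{jc}$.

For $j\le tmq$, define
$$\rho^t_{jc}=E[\xi_{jc}\mid\mathcal F_{j-1},W_t].$$
This vanishes unless $v_j$ is row $a$. Let $R^t_c(\ell)$ be the largest sum of at most $\ell$ of the numbers $|\rho^t_{jc}|$, $j\le tmq$.

**Lemma 3** *For every $Z$, every $t$, and every $\ell\ge q$,*
$$\sum_cE\big[R^t_c(\ell)^2\big]\lesssim\ell\sigma.$$

**Proof:** Let $p_j$ be the law of $x^{(j)}$ given $\mathcal F_{j-1}$, and let $r_jp_j$ be its law given $(\mathcal F_{j-1},W_t)$. Put
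$$\kappa_j=\sum_xp_j(x)\,\psi(r_j(x)),\qquad\psi(r)=r\ln r-r+1,\qquad A=\sum_{j\le tmq}\kappa_j.$$

We first bound two moments of $A$. Let $G_j$ be the value of $-\ln Q_Z(W_t=w\mid\mathcal F_j)$ at $w=W_t$. By Bayes' rule,
$$\kappa_j=E[G_{j-1}-G_j\mid\mathcal F_{j-1},W_t].$$
Since the $G_j$ are nonnegative,
$$E\Big[\sum_{i\ge j}\kappa_i\,\Big|\,\mathcal F_{j-1},W_t\Big]\le G_{j-1}.\tag{3}$$
In particular, $E[A]\le E[G_0]\le\sigma$.

Let $G^*=\max_jG_j$. We have $A^2\le2\sum_j\kappa_j\sum_{i\ge j}\kappa_i$, so Eq. (3) gives $E[A^2]\le2E[AG^*]$. Hence $E[A^2]\le4E[(G^*)^2]$.

For each $w$, stop when the conditional probability of $\{W_t=w\}$ first falls below $e^{-\sigma-y}$. The probability that this happens and that $W_t=w$ is at most $e^{-\sigma-y}$. Summing over $w$ gives $Q_Z(G^*>\sigma+y)\le e^{-y}$. Therefore $E[A^2]\lesssim\sigma^2$.

Next, write $r_j-1=g_j+g'_j$, where $g_j=(r_j-1)\mathbf 1\{r_j\le2\}$. We have $\psi(r)\ge(r-1)^2/3$ on $[0,2]$, and $\psi(r)\ge(r-1)/3$ for $r\ge2$. If $v_j$ is row $a$ and $c=(a,b)$, then
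$$\rho^t_{jc}=\frac1{2D}\sum_x\chi_b(x)g_j(x)+\frac1{2D}\sum_x\chi_b(x)g'_j(x).$$
Call these terms $\alpha_{jc}$ and $\alpha'_{jc}$, and set both to zero when $v_j$ is not row $a$. Bessel's inequality and the bound $1/(2D)\le2p_j(x)$ give
$$\sum_c\alpha_{jc}^2\le6\kappa_j,\qquad|\alpha'_{jc}|\le6\kappa_j\,\mathbf 1\{v_j=\text{row }a\}.$$
By the Cauchy–Schwarz inequality,
$$R^t_c(\ell)^2\le2\ell\sum_j\alpha_{jc}^2+72\Big(\sum_{j:\,v_j=\text{row }a}\kappa_j\Big)^2.$$
The sum over $c$ is at most $12\ell A+72DA^2$. Its expectation is at most $C(\ell\sigma+D\sigma^2)$, and $D\sigma\le C_0\ell$. $\square$

### A.3 Splicing Two Laws

For probability distributions on a finite set, let
$$d(Q,P)=1-\sum\sqrt{QP}=\tfrac12\sum\big(\sqrt Q-\sqrt P\big)^2.$$
Recall that $d\le\mathrm{TV}\le\sqrt{2d}$.

Suppose that $Q$ and $P$ are laws of a sequence of $n$ outcomes. Let $d_i$ be the value of $d$ between their conditional laws of the $i$th outcome, given the earlier ones. Put $\Lambda_P=\sum_id_i$.

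**Lemma 4** *Let $Q,P,P',P''$ be laws of such a sequence, with the same support.*

*(a) $E_Q[\min\{1,\Lambda_P\}]\le4d(Q,P)$.*

*(b) $d(Q,P)\le4\sqrt{E_Q[\min\{1,\Lambda_P\}]}$.*

*(c) Suppose that, for every history $h$ and next outcome $o$, the number $P(o\mid h)$ equals either $P'(o\mid h)$ or $P''(o\mid h)$. Then*
$$\mathrm{TV}(Q,P)\le4\big(\mathrm{TV}(Q,P')+\mathrm{TV}(Q,P'')\big)^{1/4}.$$

**Proof:** (a) Normalizing the geometric mean of the two conditional laws at each stage shows that
$$\sum\sqrt{QP}\,\prod_i(1-d_i)^{-1}=1.$$
The product is at least $1+\Lambda_P$, so $\sum\sqrt{QP}\,\Lambda_P\le d(Q,P)$. Now multiply the inequality $Q\le2\sqrt{QP}+(\sqrt Q-\sqrt P)^2$ by $\min\{1,\Lambda_P\}$, and sum.

(b) Let $S_i$ be the square root of the likelihood ratio $P/Q$ of the first $i$ outcomes. Let $S^*=\max_iS_i$ and $U=\min\{1,\Lambda_P\}$. Under $Q$, the conditional mean of $S_i$ is $(1-d_i)S_{i-1}$.

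Let $\nu$ be the largest $i\le n$ with $d_1+\cdots+d_i\le1$. This is a stopping time, because $d_{i+1}$ is known after $i$ outcomes. Hence
$$d(Q,P)=1-E_Q[S_n]=E_Q\Big[\sum_{i\le\nu}S_{i-1}d_i\Big]+E_Q[S_\nu-S_n]\le2E_Q[S^*U].$$
Since $S_i^2$ is a nonnegative martingale with mean one, $Q(S^*>y)\le y^{-2}$. Thus $E_Q[S^*U]\le yE_Q[U]+1/y$ for all $y>0$. Minimize over $y$.

(c) The hypothesis gives $\Lambda_P\le\Lambda_{P'}+\Lambda_{P''}$ along every sequence. By (a) and (b),
$$d(Q,P)\le8\sqrt{d(Q,P')+d(Q,P'')}.$$
The comparison between $d$ and $\mathrm{TV}$ completes the proof. $\square$

### A.4 Two Changes that Are Rarely Noticed

The first change affects only a few samples in each cell. For $c=(a,b)$, let $Q^{\rm row}_{Z,c}$ be the same as $Q_Z$, except that the first $q$ samples from row $a$ in each cell use $X=Z+e_c$. Let $Q^{\rm col}_{Z,c}$ be the same as $Q_Z$, except that the first $q$ samples from column $b$ in each cell use $Y=Z-e_c$. Under both laws, $W_t$ is still a Markov chain.

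**Lemma 5** *For every $Z$, the laws of $(W_0,\ldots,W_n)$ satisfy*
$$\operatorname{avg}_c\mathrm{TV}(Q_Z,Q^{\rm row}_{Z,c})+\operatorname{avg}_c\mathrm{TV}(Q_Z,Q^{\rm col}_{Z,c})\lesssim\delta^{1/4}+D^{-3}.$$

**Proof:** We treat rows; the proof for columns differs only by a sign. Within a cell, the likelihood ratio $L$ with respect to $Q_Z$ starts at one. It is multiplied by $1+2\varepsilon\xi_{jc}$ at each altered sample. Let $\tilde Q_c$ be the law in which alterations stop for the rest of the cell once $L>2$.

Under $Q_Z$, the stopped ratio is a martingale bounded by $3$. It moves at no more than $q$ predictable steps, each time by at most $8\varepsilon$. By Azuma's inequality, it exceeds $2$ with probability at most $\exp(-1/(128q\varepsilon^2))\le D^{-5}$, given any history before the cell. Under $\tilde Q_c$, this probability is at most $3D^{-5}$. Consequently,
$$\mathrm{TV}(Q^{\rm row}_{Z,c},\tilde Q_c)\le3nD^{-5}\le3D^{-3}.$$

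At the end of cell $t$, the stopped ratio is $L=1+\sum_j\phi_j\xi_{jc}$, where $j$ ranges over the cell. Each $\phi_j$ is $\mathcal F_{j-1}$-measurable, $|\phi_j|\le4\varepsilon$, and at most $q$ of them are nonzero.

The ratio of the transition probabilities of $W_t$ under $\tilde Q_c$ and $Q_Z$ is $E[L\mid W_{t-1},W_t]$. Conditioning the $j$th term first on $(\mathcal F_{j-1},W_t)$, we obtain
$$\big|E[L\mid W_{t-1},W_t]-1\big|\le4\varepsilon\,E[R^t_c(q)\mid W_{t-1},W_t].$$
Since $(\sqrt r-1)^2\le(r-1)^2$, Lemma 3 gives
$$\operatorname{avg}_cE\big[\Lambda_{\tilde Q_c}\big]\le8\varepsilon^2\sum_t\operatorname{avg}_cE[R^t_c(q)^2]\lesssim\frac{\varepsilon^2q\,n\sigma}{D^2}\lesssim\delta.$$
By Lemma 4(b) and Jensen's inequality, $\operatorname{avg}_c\mathrm{TV}(Q_Z,\tilde Q_c)\lesssim\delta^{1/4}$. $\square$

The second change moves $X_c$ and $Y_c$ together, in all samples. For $c=(a,b)$, a *common cut* is a cut for both row $a$ and column $b$. Let $V_c$ be the sequence of pairs $(t,W_t)$ at the common cuts. Let $I_c(Z)$ be the Fisher information of $V_c$ about $Z_c$, under $Q_Z$.

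**Lemma 6** *For every $Z$, we have $\operatorname{avg}_cI_c(Z)\lesssim\delta$.*

**Proof:** The score for $Z_c$ is the sum of the scores for $X_c$ and $Y_c$. By symmetry, it suffices to bound the information about $X_c$.

Let $V_a$ be the sequence of pairs $(t,W_t)$ at the cuts of row $a$. Since $W_t$ shows whether $t$ is a cut for column $b$, the sequence $V_c$ is a function of $V_a$. It therefore suffices to bound the information in $V_a$.

The sequence $V_a$ is a Markov chain. From a cut $t'<n$, it either moves to the next pair $(t,W_t)$ or terminates because there is no further cut. The scores of its steps are martingale differences, so their second moments add.

The event that $t'$ and $t$ are consecutive cuts is determined by $W_t$. On this event, the score of the step is
$$2\varepsilon\,E\Big[\sum_j\xi_{jc}\,\Big|\,W_{t'},W_t\Big]=2\varepsilon\,E\Big[\sum_j\rho^t_{jc}\,\Big|\,W_{t'},W_t\Big],$$
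where $j$ ranges over cells $t'+1,\ldots,t$. By Lemma 2(b), the last sum is at most $R^t_c(3q\omega(t))$ in absolute value.

The event that $t'<n$ is the last cut is determined by $W_n$. By Lemma 2(d), its score involves only the first $3qn$ samples from row $a$ after $t'$, since later terms have conditional mean zero. Whether step $j$ is one of these samples is known from $\mathcal F_{j-1}$. The absolute value of this score is therefore at most $2\varepsilon$ times the conditional mean of $R^n_c(3qn)$, given $W_{t'}$ and the event.

For each $t$, the events just considered are disjoint, if we assign the termination events to $t=n$. By Jensen's inequality, the information in $V_a$ about $X_c$ is at most
$$4\varepsilon^2\sum_{t=1}^nE\big[R^t_c(3q\omega(t))^2\big].$$
By Lemma 3 and Eq. (2), the average over $c$ is at most $C\varepsilon^2qJ\,n\sigma/D^2$. Since $\varepsilon^2qJ\le1$, this is at most $C\delta$. $\square$

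### A.5 Completion of the Proof

Fix $c=(a,b)$, and consider the two sources row $a$ and column $b$. A source becomes *heavy* when it supplies its $q$th sample within one cell.

We define a stopped version $\Gamma_c$ of $V_c$. It begins with $(0,W_0)$. From a common cut $t'<n$, follow the run until the first of these events, with ties resolved in the order given:

(i) both sources have become heavy since $t'$;

(ii) the next common cut $t$ is reached;

(iii) the run ends.

In case (ii), record $(t,W_t)$ and continue. In cases (i) and (iii), record only a failure symbol and the source that became heavy first, and stop. We pad $\Gamma_c$ and $V_c$ with blanks to a fixed length.

Let $B_c$ be the event that a failure symbol is recorded. Outside $B_c$, we have $\Gamma_c=V_c$, and $\Gamma_c$ determines $W_n$ and hence $\hat c$.

In case (i), both sources are listed at the end of the current cell, since otherwise there would have been an earlier common cut. In case (iii), time $n$ is not a cut for one of them. Lemma 2(a) and (c) now give, for every $Z$,
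$$\operatorname{avg}_cQ_Z(B_c)\le\frac{n(4mJ)^2}{D^2}+\frac mD\lesssim\sqrt\delta.\tag{4}$$

Suppose that $Z_c\le D-1$, and consider the following five laws of $\Gamma_c$:
$$Q=Q_Z,\qquad Q'=Q_{Z+e_c},\qquad P=P_{Z,c},\qquad P'=Q^{\rm col}_{Z+e_c,c},\qquad P''=Q^{\rm row}_{Z,c}.$$

We check the hypothesis of Lemma 4(c). The record of a step shows whether column $b$ was the first source to become heavy in that step. In case (ii), this holds exactly when column $b$ is listed in $W_t$.

- If column $b$ was not first, it supplies at most $q$ samples per cell up to the stopping point. Every such stretch of samples has the same conditional probability under $P$ and $P'$.

- If column $b$ was first, row $a$ supplies at most $q$ samples per cell up to the stopping point. Every such stretch has the same conditional probability under $P$ and $P''$.

Summing over the stretches that produce a given record verifies the hypothesis. With the triangle inequality, we obtain
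$$\mathrm{TV}(Q,P)\le4\big(\mathrm{TV}(Q,Q')+\mathrm{TV}(Q',P')+\mathrm{TV}(Q,P'')\big)^{1/4}.\tag{5}$$
To bound the first term, integrate the derivative of the law of $V_c$ along the segment from $Z$ to $Z+e_c$. Since $\Gamma_c=V_c$ outside $B_c$,
$$\mathrm{TV}(Q,Q')\le Q(B_c)+Q'(B_c)+\frac12\int_0^1\sqrt{I_c(Z+ye_c)}\,dy.\tag{6}$$

Now let $c$ be a uniform word, and let $Z$ be independent and uniform on $[0,D]^{D\times D}$. Let $\mathcal E$ be the event $\{Z_c\le D-1\}$. On $\mathcal E$, the law $P_{Z,c}$ comes from a member of $\mathcal M(k,\varepsilon)$ with $c^*=c$.

For any nonnegative measurable functions $\Phi_c$ and any $y\in[0,1]$, translation of one coordinate gives
$$E\big[\mathbf 1_{\mathcal E}\,\Phi_c(Z+ye_c)\big]\le E[\Phi_c(Z)]\le\sup_Z\operatorname{avg}_c\Phi_c(Z).\tag{7}$$
This is where the random mask is used. It lets us apply Lemmas 5 and 6 and Eq. (4) at the points $Z+ye_c$, although these points depend on $c$.

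Combining these bounds with Eqs. (5) and (6) and Jensen's inequality, we find
$$E\big[\mathbf 1_{\mathcal E}\,\mathrm{TV}(Q,P)\big]\lesssim\big(\delta^{1/4}+D^{-3}\big)^{1/4}.$$
The event $B_c\cup\{\hat c=c\}$ is determined by $\Gamma_c$, and $\operatorname{avg}_cQ_Z(\hat c=c)=D^{-2}$. Therefore
$$E\big[\mathbf 1_{\mathcal E}\,P_{Z,c}(\hat c=c)\big]\le D^{-2}+C\sqrt\delta+C\big(\delta^{1/4}+D^{-3}\big)^{1/4}.$$
This holds for each choice of the algorithm's random bits, and hence after averaging over them. For an algorithm that solves $\mathcal M(k,\varepsilon)$, the left-hand side is at least $\frac23(1-1/D)$. There are thus absolute constants $\delta_0\in(0,1]$ and $k_0$ such that success is impossible when $\delta\le\delta_0$ and $k\ge k_0$.

If $sk^2\le\delta_0D^2$, let $n$ be the largest power of two with $nsk^2\le\delta_0D^2$. A shorter run can be padded with discarded samples, so a successful algorithm uses more than
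$$nmq\ge\frac{N^2}{CK^3\sqrt s\,\varepsilon^2}$$
transitions. If $sk^2>\delta_0D^2$, then $N^2/(K^3\sqrt s)\lesssim N$, and the bound proved at the beginning of this appendix suffices. $\square$
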